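# Degree-Two Change-Point Detection with Limited Memory and Partial Observation: When Low Rank Helps

Claude

*Autonomous unpublished manuscript*

## Abstract

Zhang and Chen (2026) encode a change of density on $[-1,1]^d$ as a jump matrix $D$ and assume that $D$ has low rank. We ask what this assumption buys for a procedure that keeps $s$ bits of memory and reads $k$ adaptively chosen coordinates of each observation. Up to logarithmic factors, the spacing needed to detect the change is

$$
\frac{d^2}{(\sqrt s\wedge k)\,\|D\|_{\mathrm F}^2+(s\wedge k)\,\|D\|_{\mathrm{op}}^2}.
$$

One procedure attains this rate for multiple changes between unknown bounded densities, without knowing the rank. A matching lower bound holds for every singular-value profile in a small-jump range, so no intermediate Schatten norm can be exploited there. For $k\le d^{1/3}$, this range allows $\|D\|_{\mathrm F}$ of order $1/\log d$. Rank $r$ improves the rate exactly when $r^2\ll s\ll k^2/r^2$. The rate also has a plateau: increasing the memory from $k$ to $k^2/r^2$ bits gains at most logarithmic factors.

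## 1 Introduction

Many changes in a high-dimensional sequence affect the dependence between coordinates and leave the means fixed. Zhang and Chen (2026) detect them through a matrix encoding of the degree-two projection of the density. If the jumps have rank at most $r$, Frobenius norm at least $\kappa$, and spacing $\Delta$, their rank-truncated CUSUM succeeds when $\Delta\kappa^2\gtrsim rd\log(nd)$, up to lower-order terms.

That procedure reads all $d$ coordinates and stores full matrices of order $d^2$, although a rank-$r$ jump has only about $rd$ parameters. Yet with such resources, results on covariance testing suggest that $\Delta\kappa^2\gtrsim d$ should suffice at every rank. It is therefore natural to look for the benefit of low rank in the resources that detection consumes.

Two strategies are available. A random sketch estimates the Frobenius norm of the jump, and a power iteration seeks its leading singular direction. One might expect a hybrid that tracks several directions to outperform both at intermediate ranks. We prove that, for small jumps, no procedure improves on the better of the two by more than logarithmic factors.

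**Contributions.**

1. We give a procedure with $s$ bits and $k$ coordinates per observation that recovers all changes at the rate in the abstract. For $k=d$, it meets the requirement $\Delta\kappa^2\gtrsim rd$ with $\min\{d,d^2/r^2\}$ bits, up to logarithms.
2. We prove a matching lower bound for each singular-value profile, against arbitrary state updates and adaptive coordinate selection.
3. We deduce the joint trade-off among rank, memory, coordinate access and spacing. It has five regimes.

**Related work.** Without resource constraints, Cai and Ma (2013) found the Frobenius rate for Gaussian covariance testing, and Wang, Yu and Rinaldo (2021) studied covariance changes in operator norm.

The closest memory lower bounds are those of Dagan and Shamir (2018) for one correlated pair and Dudeja and Hsu (2024) for estimating a rank-one cross-moment. Both assume a polynomially small signal, and both allow several passes. In our notation their one-pass bounds have the form $\Delta\kappa^2\gtrsim d^2/s$. At $s=k=d$ and $r=\sqrt d$, this form and the unconstrained bound both give $d$, whereas the rate is $d^{3/2}$. Recent memory bounds also cover sparse planted structures (Garg et al., 2026) and non-Gaussian component analysis (arXiv:2612.42591). Castro, Lugosi and Savalle (2014) study adaptive sensing of a correlated subset, and Xie and Seversky (2016) propose low-rank change detectors that allow missing entries. We know of no earlier matching bounds in terms of the rank or the spectrum.

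Several ideas are borrowed. The $s^{-1/2}$ law appears in distributed mean testing (Acharya, Canonne and Tyagi, 2020). Our procedure combines random sketches with the noisy power method (Hardt and Price, 2014) and Levin's allocation of effort across scales (see Goldreich, 2014). The lower bound uses the passage from testing to estimation of Acharya et al. (2022), the Fisher information bound of Barnes, Han and Özgür (2020), and the spin-system decomposition of Bauerschmidt and Bodineau (2019). Truncated likelihood ratios for adaptive queries appear in Simchowitz, El Alaoui and Recht (2018), and a reduction from rank $r$ to rank one appears in Kacham and Woodruff (2023). The main new step is Proposition 5.4, which bounds what a constrained procedure learns about one singular component, accurately enough to be summed over all components.

## 2 Degree-two jumps and constrained procedures

### 2.1 The feature matrix and the change-point model

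Densities are taken relative to the uniform law $\mu$ on $[-1,1]^d$. Let $P_2$ be the orthogonal projection in $L^2(\mu)$ onto polynomials of degree at most two. The symmetric matrix $H_2(x)$, indexed by $0,\dots,d$, has entries

$$
[H_2]_{00}=1,\quad [H_2]_{0j}=\frac{3x_j}{\sqrt6},\quad [H_2]_{jj}=\frac{\sqrt5\,(3x_j^2-1)}2,\quad [H_2]_{ij}=\frac{3x_ix_j}{\sqrt2}
$$

for distinct $i,j\ge1$. Put $M(f)=\mathbb E_fH_2(X)$. Zhang and Chen (2026, Proposition 2.1 and Lemma A.1) show that

$$
\|M(f)-M(g)\|_{\mathrm F}=\|P_2(f-g)\|_{L^2(\mu)},\qquad \|H_2(x)\|_{\mathrm F}\le3d. \tag{1}
$$

The observations $X_1,\dots,X_n$ are independent. For $0=\eta_0<\dots<\eta_{K+1}=n$, those with index in $(\eta_j,\eta_{j+1}]$ have an unknown density $f_j\le L$, where $L\ge3/2$ is fixed. Every segment has length at least $\Delta$, and $K=0$ is allowed. The jumps are $D_j=M(f_j)-M(f_{j-1})$.

### 2.2 Memory and coordinate budgets

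Let $s\ge1$ and $2\le k\le d$. An *$(s,k)$-procedure* visits each observation once, in an order fixed in advance. Between visits it holds a state in $\{0,1\}^s$. Before each visit it uses this state to select at most $k$ coordinates. It then sees those coordinates, updates its state, and may append a change point to a write-only output.

The selection and update rules are arbitrary measurable maps. They may depend on the step number and on a read-only random seed, neither of which is charged to memory. We write $\widehat K$ for the number of reported points.

The signal available to such a procedure will be measured by

$$
\mathcal S(D)=(\sqrt s\wedge k)\|D\|_{\mathrm F}^2+(s\wedge k)\|D\|_{\mathrm{op}}^2. \tag{2}
$$

For a list $\sigma$ of singular values, $\mathcal S(\sigma)$ means $\mathcal S(\operatorname{diag}\sigma)$. Constants in the upper bounds depend only on $L$, and those in the lower bounds are absolute.

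## 3 Two tests for one block

Fix $\delta\in(0,1/2]$ and put $\ell=\log(nd/\delta)$. If $X\sim f$ and $X'\sim g$, the difference $Z=H_2(X')-H_2(X)$ has mean $D=M(g)-M(f)$.

Split $\{1,\dots,d\}$ into at most $4d/k$ groups of size at most $\lfloor k/2\rfloor$, and add the index $0$ to the first group. This partitions $Z$ into $n_B\le16d^2/k^2$ blocks $Z^\beta$, each padded with zeros to size $k\times k$. A block depends on at most $k$ coordinates of each observation.

Fix a block with mean $B=D^\beta$, and suppose that $n'$ independent pairs are available. For suitably large constants, set

$$
\nu(t)=C_1\sqrt{\ell/t},\qquad m_0=\lfloor s/(C_2\ell)\rfloor.
$$

A *random projection* below has orthonormal rows and a uniformly distributed row space.

**Sketch test.** Let $m=m_0\wedge k^2$, and draw a random projection $\Pi:\mathbb R^{k\times k}\to\mathbb R^m$. Average $\Pi Z^\beta$ over two disjoint sets of $t=\lfloor n'/4\rfloor$ pairs. Reject if the inner product of the two averages exceeds $\sqrt m\,\nu(t)^2$.

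**Power test.** Let $m=m_0\wedge k$, and draw independent random projections $\Pi_1,\Pi_2:\mathbb R^k\to\mathbb R^m$. Write $\operatorname{dil}(A)=\begin{pmatrix}0&A\\A^\top&0\end{pmatrix}$. Perform $\lceil60\ell\rceil$ runs of $\lceil\log_2(8m)\rceil$ rounds each. Divide the unused pairs equally, giving $t$ pairs to each round. A run starts from a uniform unit vector $x_0\in\mathbb R^{2m}$ and iterates

$$
x_{j+1}=\frac{\text{average of }\operatorname{dil}(\Pi_1Z^\beta\Pi_2^\top)\,x_j\text{ over }t\text{ fresh pairs}}{\sqrt{8m}\,\nu(t)}.
$$

Stop and reject as soon as an iterate has norm greater than one.

The *block test* rejects if either test rejects. All averages are accumulated one observation at a time, with increments rounded to multiples of $(nd)^{-2}$.

**Proposition 3.1 (Block test).** Suppose $s\ge C\ell^2$ and $C_3\ell^3\le n'\le n$. The block test uses at most $s/2$ bits. With probability at least $1-e^{-7\ell}$, it accepts if $B=0$ and rejects if $n'\mathcal S(B)\ge Ck^2\ell^4$.

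The proof is in Appendix B.

## 4 Block search and multiple changes

### 4.1 Searching the blocks

The jump may be concentrated in one block or spread over many. Given $N$ pairs, divide them equally among the levels $a\in\{1,2,4,\dots\}$ with $a\le n_B$. At level $a$, draw $\lceil10\ell n_B/a\rceil$ blocks uniformly with replacement, and divide that level's pairs equally among the draws. Run the block test on every draw that receives at least $C_3\ell^3$ pairs. The search rejects if any of these tests rejects.

### 4.2 Comparing windows

**Algorithm 1 (Constrained degree-two detection).** The inputs are $n,d,s,k,\Delta,L,\delta$.

1. Set $N=\lfloor\Delta/16\rfloor$. Let window $i$ be $(2N(i-1),2Ni]$.
2. For $i=2,\dots,\lfloor n/(2N)\rfloor-1$, perform comparison $i$ unless comparison $i-1$ or $i-2$ rejected.
3. In comparison $i$, pair the first half of window $i-1$ with the second half of window $i+1$ and run the block search. If it rejects, output $2Ni$.

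Each half-window belongs to at most one comparison. Skipped comparisons and unused observations are idle visits, so the visiting order does not depend on the data.

## 5 Theory

**Theorem 5.1 (Multiple-change recovery).** Suppose $s\ge C\ell^2$, $\Delta\ge16$, and

$$
\Delta\,\mathcal S(D_j)\ge Cd^2\ell^7\qquad(1\le j\le K).
$$

Then Algorithm 1 is an $(s,k)$-procedure. With probability at least $1-\delta$, it returns exactly $K$ points, and $|\widehat\eta_j-\eta_j|\le\Delta/8$ for every $j$.

For the converse, let $P_0$ be the law with no change and density $1$. Let $P_f$ be the law with one change, from $1$ to $f$, at time $n-\Delta$.

**Theorem 5.2 (Lower bound for each spectrum).** There are constants $c,d_0>0$ with the following property. Let $d\ge d_0$ and $n\ge2\Delta$, and let $r\le cd$ be a positive even integer. Let $\sigma_1\ge\dots\ge\sigma_r>0$, put $\kappa^2=\sum_j\sigma_j^2$, and assume

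$$
\kappa\le\frac c{\log d},\qquad \sigma_1\le\frac{c\sqrt d}{k^{3/2}\log d}. \tag{3}
$$

If $\Delta\,\mathcal S(\sigma)\le cd^2/\log^2d$, then for every $(s,k)$-procedure there is a density $f$ with values in $[1/2,3/2]$ such that

$$
P_0(\widehat K\ge1)+P_f(\widehat K=0)\ge0.9.
$$

The jump $M(f)-M(1)$ has rank $r$, and its $j$th singular value is at least $\sigma_j$ for every $j\le r$.

Thus the lower bound holds even when the pre-change density and the only possible change location are known.

**Corollary 5.3 (The value of low rank).** Let $2\le r\le d+1$, and consider jumps of rank at most $r$ and Frobenius norm at least $\kappa$. Put

$$
\Psi=\frac{d^2}{(\sqrt s\wedge k)+(s\wedge k)/r}.
$$

If $s\ge C\ell^2$, then $\Delta\kappa^2\ge C\ell^7\Psi$ suffices for recovery. If $d\ge d_0$ and $\kappa\le c'\min\{1,\sqrt{rd/k^3}\}/\log d$, then $\Delta\kappa^2\ge c'\Psi/\log^2d$ is necessary for detection.

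For $r\ge\sqrt k$ we have $\Psi\asymp d^2/(\sqrt s\wedge k)$, the rate with no rank assumption. For $r\le\sqrt k$ there are five regimes.

| Memory | Order of $\Psi$ | Attained by |
|---|---|---|
| $s\le r^2$ | $d^2/\sqrt s$ | sketch test |
| $r^2\le s\le k$ | $rd^2/s$ | power test |
| $k\le s\le k^2/r^2$ | $rd^2/k$ | power test |
| $k^2/r^2\le s\le k^2$ | $d^2/\sqrt s$ | sketch test |
| $k^2\le s$ | $d^2/k$ | sketch test |

To prove Theorem 5.2, we plant a sum of components $\theta_ju_jv_j^\top$ with random unit sign vectors. Let $S_t$ be the state after $t$ post-change visits. The evidence for a change grows at each step by at most the expected squared norm of the posterior mean of the jump. The following estimate controls that mean one component at a time.

**Proposition 5.4 (Information about one component).** In the rank-one experiment of Appendix C, under assumptions (7), every $t\le N$ satisfies

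$$
\mathbb E\big\|\mathbb E[uv^\top\mid S_t]\big\|_{\mathrm F}^2\le C\,\frac{N\theta^2(s\wedge k^2)\log^2d}{d^4}+d^{-10}.
$$

The main assumption is $N\theta^2(s\wedge k)\lesssim d^2/\log^2d$, which produces the operator-norm term in (2). Under it, component $j$ contributes an amount proportional to $\theta_j^2$ to the norm of the posterior mean. Summing over $j$ produces the Frobenius term. The proofs are in Appendices C–F.

## 6 Discussion and limitations

Low rank helps detection only at intermediate memory sizes. The largest gain is a factor of order $\sqrt k/r$, reached at $s=k$. Restricting the coordinates alone never makes the rank useful.

The bounds differ by logarithmic factors. The upper bound holds for jumps of any size, but the lower bound needs (3). For $k\le d^{1/3}$, condition (3) reduces to $\kappa\le c/\log d$. For $k=d$, it requires $\sigma_1\le c/(d\log d)$, and we have not proved optimality for larger jumps.

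Algorithm 1 alternates between two positions in a stored sequence, as the offline setting permits. The lower bound also covers procedures that read in time order, but we do not claim that they attain the rate when the pre-change density is unknown. Repeated visits and refinement to localization error $\kappa^{-2}$ are not addressed.

## Reproducibility statement

The results are theoretical, and no experiments were run. Appendix A states the standard inequalities used, and the remaining appendices contain the proofs.

## Appendix A. Standard inequalities

We write $|\cdot|$ for the Euclidean norm and $\|\cdot\|_q$ for the $L^q$ norm. See Vershynin (2018) for (T1) and (T6).

**(T1) Hanson–Wright and Hoeffding.** If $x$ has independent centered entries in $[-1,1]$, then $\|x^\top Gx-\mathbb Ex^\top Gx\|_q\le Cq\|G\|_{\mathrm F}$ for $q\ge2$. Also $\mathbb P(|w^\top x|>t)\le2e^{-t^2/2}$ for unit $w$.

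**(T2) Bernstein.** Suppose an adapted sequence satisfies $\mathbb E[|\xi_i|^q\mid\text{past}]\le q!\,v_iR^{q-2}$ for all integers $q\ge2$, with $v_i,R$ deterministic. With probability at least $1-2e^{-t}$, its conditionally centered sum is at most $C\{(t\sum_iv_i)^{1/2}+Rt\}$ in absolute value.

**(T3) Burkholder.** Martingale differences satisfy $\|\sum_i\xi_i\|_8\le C(\sum_i\|\xi_i\|_8^2)^{1/2}$.

**(T4) Matrix Freedman** (Tropp, 2011). Consider a $p\times p$ martingale started at zero, with increments of operator norm at most $R$ and both predictable quadratic variations of norm at most $V$. Its norm exceeds $t$ with probability at most $2p\exp\{-t^2/(2V+2Rt/3)\}$.

**(T5) Random projections** (Dasgupta and Gupta, 2003). A random projection $\Pi:\mathbb R^a\to\mathbb R^m$ satisfies $|\Pi x|^2\ge m|x|^2/(2a)$ with probability at least $1-e^{-m/11}$. This holds surely if $m=a$.

**(T6) Sign matrices.** Let a $p\times m$ matrix have independent uniform entries $\pm p^{-1/2}$, where $m\le cp$. With probability at least $1-2e^{-cp}$, all its singular values lie in $[1/2,2]$.

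**(T7) Brascamp–Lieb.** Under a density proportional to $e^{-V}$ with $\nabla^2V\succeq a\,\mathrm{Id}$, we have $\operatorname{Var}F\le a^{-1}\mathbb E|\nabla F|^2$.

## Appendix B. Proof of the upper bound

### B.1 Proof of Proposition 3.1

The tests hold at most $4m_0$ counters at once. By (1), each increment is at most $3d$ before rounding, so a counter needs $O(\ell)$ bits. The current iterate is stored through the counters that produced it. The memory bound follows when $C_2$ is large.

Every average has the form $\mathcal L(D)+\zeta$, where $\mathcal L$ is a linear contraction determined before its $t$ pairs are read. A large $C_3$ ensures $t\ge\ell$. By (T1) and the density bound,

$$
\|\langle G,Z-D\rangle\|_q\le Cq\|G\|_{\mathrm F}.
$$

Hence (T2) gives, for any unit $w$ determined before these pairs are read,

$$
|\langle w,\zeta\rangle|\le\nu(t) \tag{4}
$$

outside an event of probability $e^{-10\ell}$. Rounding contributes at most $n^{-1/2}$ and is absorbed in $C_1$. Since $s\ge C\ell^2$, each use of (T5) below also fails with probability at most $e^{-10\ell}$. We abbreviate $\nu=\nu(t)$.

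*Sketch test.* Let the two errors be $\zeta_1,\zeta_2$. Applying (4) to the coordinate vectors gives $|\zeta_1|\le\sqrt m\,\nu$. Applying it in the directions of $\zeta_1$ and $\Pi B$ gives

$$
|\langle\zeta_1,\zeta_2\rangle|\le\sqrt m\,\nu^2,\qquad |\langle\Pi B,\zeta_i\rangle|\le\nu|\Pi B|.
$$

The test therefore accepts if $B=0$ and rejects if $|\Pi B|^2\ge9\sqrt m\,\nu^2$. By (T5), the latter holds when $n'\sqrt m\,\|B\|_{\mathrm F}^2\ge Ck^2\ell$. It suffices that

$$
n'(\sqrt s\wedge k)\|B\|_{\mathrm F}^2\ge Ck^2\ell^{3/2}.
$$

*Power test.* If $B=0$, then (4) bounds every new iterate by $\sqrt{2m}\,\nu/(\sqrt{8m}\,\nu)<1$, so the test accepts.

Otherwise let $\phi$ be a unit top eigenvector of $\operatorname{dil}(\Pi_1B\Pi_2^\top)$. Two applications of (T5), one on each side, show that its eigenvalue is at least $m\|B\|_{\mathrm{op}}/(2k)$. Suppose this is at least $3\sqrt{8m}\,\nu$. Until a rejection occurs, (4) gives

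$$
|\langle\phi,x_{j+1}\rangle|\ge3|\langle\phi,x_j\rangle|-(8m)^{-1/2}.
$$

By the Paley–Zygmund inequality, $|\langle\phi,x_0\rangle|\ge(8m)^{-1/2}$ with probability at least $3/16$. Some run has such a start, except with probability $e^{-10\ell}$. In that run the overlap doubles in every round, which forces a rejection. Since $\nu^2\le C\ell^3/n'$ and $m\ge(s\wedge k)/(C\ell)$, it suffices that

$$
n'(s\wedge k)\|B\|_{\mathrm{op}}^2\ge Ck^2\ell^4.
$$

One of the two terms of $\mathcal S(B)$ is at least half their sum, so one of the tests rejects. We excluded at most $4n'd^2$ events of probability $e^{-10\ell}$, and their total probability is at most $e^{-7\ell}$. ∎

### B.2 Proof of Theorem 5.1

The squared Frobenius norm is additive over blocks. For unit vectors $x,y$, split according to the groups, Cauchy–Schwarz gives

$$
x^\top Dy\le\sum_{i,j}|x^{(i)}|\,|y^{(j)}|\,\|D^{(i,j)}\|_{\mathrm{op}}\le\Big(\sum_\beta\|D^\beta\|_{\mathrm{op}}^2\Big)^{1/2}.
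$$

Therefore

$$
\sum_\beta\mathcal S(D^\beta)\ge\mathcal S(D). \tag{5}
$$

Order the blocks by decreasing signal. By (5), for some $i$ the $i$th signal is at least $\mathcal S(D)/(i\sum_{j\le n_B}j^{-1})$. Rounding $i$ down to a power of two gives a level $a$ at which at least $a$ blocks have signal at least $\mathcal S(D)/(Ca\ell)$. The search draws one such block $B$ at that level, except with probability $e^{-10\ell}$.

Before rounding, this draw receives $n'\ge cNa/(n_B\ell^2)$ pairs. Under the assumed signal condition,

$$
n'\mathcal S(B)\ge\frac{cN\mathcal S(D)k^2}{d^2\ell^3}\ge C'k^2\ell^4,
$$

where $C'$ can be made as large as needed. By (1), $\|D\|_{\mathrm F}^2\le2L$, so $\mathcal S(B)\le4Lk$. Thus $n'\ge2C_3\ell^3$, and rounding loses at most a factor of two. By Proposition 3.1, with probability at least $1-e^{-6\ell}$ the search rejects when $D$ is one of the $D_j$. With the same probability it accepts when $D=0$.

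Take a union bound over the comparisons. Those whose three windows contain no change point accept. If $\eta_j$ lies in window $i$, then comparison $i$ has pairs from $f_{j-1}$ and $f_j$, so it rejects if it is performed.

Only comparisons $i-1,i,i+1$ can be affected by $\eta_j$. The first rejection among them occurs at $i-1$ or $i$, and the remaining ones are skipped. The output is within $2N\le\Delta/8$ of $\eta_j$. The next change lies at least eight windows later, so none of its comparisons is skipped on account of $\eta_j$. ∎

## Appendix C. The linear model and one batch

### C.1 The rank-one experiment

From now on $d$ is sufficiently large. Put $p=\lfloor d/2\rfloor$ and

$$
y=(x_1,\dots,x_p),\qquad z=(x_{p+1},\dots,x_{2p}),\qquad h=3yz^\top.
$$

The entries of $h$ are centered and orthonormal in $L^2(\mu)$. For a coordinate set $I$ and a $p\times p$ matrix $A$, let $A_I$ keep the entries $(i,j)$ with $i,p+j\in I$ and set the others to zero. Define

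$$
[A]_{\mathrm F}=\max_{|I|\le k}\|A_I\|_{\mathrm F},\qquad [A]_{\mathrm{op}}=\max_{|I|\le k}\|A_I\|_{\mathrm{op}}.
$$

For $|I|\le k$, the matrix $h_I$ has rank at most one and norm at most $3k/2$. Together with (T1), this gives

$$
|\langle A,h_I\rangle|\le\tfrac32k[A]_{\mathrm{op}},\qquad \|\langle A,h_I\rangle\|_{L^q(\mu)}\le Cq\|A_I\|_{\mathrm F}. \tag{6}
$$

Fix a deterministic procedure with states $S_0,S_1,\dots$, where the set $I_i$ read at step $i$ is determined by $S_{i-1}$. For $[A]_{\mathrm{op}}\le1/(3k)$, let $\mathbb P_A$ be the law under which the coordinates read at step $i$ have conditional density $1+\langle A,h_{I_i}\rangle$. By (6), this density lies in $[1/2,3/2]$. Appendix F realizes this *linear model*, up to negligible error, by densities on the cube.

In the rank-one experiment, $u,v$ are independent and uniform on $\{\pm p^{-1/2}\}^p$. We set $E=\theta uv^\top$ and draw the data from $\mathbb P_{A+E}$, where $A$ is fixed. Put $b=s\wedge k^2$ and $\omega=\theta k/p$. For a small absolute constant $c_1$, assume

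$$
[A]_{\mathrm{op}}\le\frac1{6k},\qquad kp\,\omega^2\le c_1,\qquad b\le N,\qquad N\theta^2(s\wedge k)\le\frac{c_1p^2}{\log^2d}. \tag{7}
$$

Then $[E]_{\mathrm F}\le\omega$ and $b\omega^2\le k^2\omega^2\le3c_1$. In particular, $\mathbb P_{A+E}$ is well defined.

Define the scores

$$
g_i=\frac{h_{I_i}(X_i)}{1+\langle A,h_{I_i}(X_i)\rangle}.
$$

Under $\mathbb P_A$ they are martingale differences. By (6),

$$
\mathbb E_A\big[|\langle G,g_i\rangle|^q\mid\text{past}\big]^{1/q}\le Cq[G]_{\mathrm F}. \tag{8}
$$

### C.2 Information in one batch

Consider at most $b$ consecutive steps from a fixed state. Let $\pi_A$ be the law of the final state $S$, and define

$$
m(S)=\mathbb E_A\Big[\sum_ig_i\Bigm|S\Big],\qquad J=\mathbb E_A[m(S)\otimes m(S)].
$$

Thus $J$ is a positive semidefinite operator on $p\times p$ matrices.

**Lemma C.1.** We have $\operatorname{tr}J\le Cb^2$. If $[E_1]_{\mathrm F},[E_2]_{\mathrm F}\le\omega$ and $G=E_1-E_2$, then

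$$
\chi^2(\pi_{A+E_1}\,\|\,\pi_{A+E_2})\le4\langle G,JG\rangle+Cb^2\omega^2[G]_{\mathrm F}^2. \tag{9}
$$

*Proof.* Jensen's inequality gives $\operatorname{tr}J\le\sum_i\mathbb E_A\|g_i\|_{\mathrm F}^2\le bk^2$. This proves the trace bound when $b=k^2$.

Suppose $b=s$. By (8), there is an absolute $c_0>0$ such that $\mathbb E_A\exp(c_0\langle G,\sum_ig_i\rangle)\le e^b$ whenever $\|G\|_{\mathrm F}=1$. For a state $w$, take $G$ in the direction of $m(w)$ and apply Jensen's inequality on $\{S=w\}$. This yields

$$
c_0\|m(w)\|_{\mathrm F}\le b+\log\{1/\pi_A(w)\}.
$$

There are at most $2^s$ states, so $\mathbb P_A(\log\{1/\pi_A(S)\}>s+t)\le e^{-t}$. Hence $\operatorname{tr}J=\mathbb E_A\|m(S)\|_{\mathrm F}^2\le Cs^2$.

For (9), let $\Lambda_j^a=\prod_{i\le j}(1+\langle E_a,g_i\rangle)$ for $a=1,2$. These are the likelihood ratios of the data relative to $\mathbb P_A$, and all norms below are taken under $\mathbb P_A$. Each factor lies in $[1/2,3/2]$, with conditional mean one and conditional variance $O(\omega^2)$. Taylor's formula gives

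$$
\mathbb E_A(\Lambda_j^a)^{\pm8}\le(1+C\omega^2)^b\le C.
$$

By (T3), $\|\Lambda_j^a-1\|_8\le C\sqrt b\,\omega$. Next,

$$
\Lambda_j^1-\Lambda_j^2=\sum_{i\le j}\Big\{\Lambda_{i-1}^1\langle G,g_i\rangle+(\Lambda_{i-1}^1-\Lambda_{i-1}^2)\langle E_2,g_i\rangle\Big\}.
$$

Apply (T3) and absorb the second term, using that $\sqrt b\,\omega$ is small. This gives $\max_j\|\Lambda_j^1-\Lambda_j^2\|_8\le C\sqrt b\,[G]_{\mathrm F}$. Subtracting $\sum_i\langle G,g_i\rangle$ and applying (T3) again gives

$$
\Big\|\Lambda_j^1-\Lambda_j^2-\sum_{i\le j}\langle G,g_i\rangle\Big\|_8\le Cb\omega[G]_{\mathrm F}.
$$

The ratios $\bar\Lambda^a=\pi_{A+E_a}(S)/\pi_A(S)$ are the conditional expectations of the final likelihood ratios given $S$. By Jensen's inequality they inherit all these bounds, including the negative moment. Thus $\bar\Lambda^1-\bar\Lambda^2=\xi+\rho$, where

$$
\xi=\langle G,m(S)\rangle,\qquad\|\xi\|_8\le C\sqrt b\,[G]_{\mathrm F},\qquad\|\rho\|_8\le Cb\omega[G]_{\mathrm F}.
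$$

Use $1/x\le2+4(x-1)^2/x$ for $x>0$, followed by Hölder's inequality:

$$
\mathbb E_A\frac{(\xi+\rho)^2}{\bar\Lambda^2}\le4\mathbb E_A\xi^2+\big(8\|\xi\|_8^2\|\bar\Lambda^2-1\|_8^2+2\|\rho\|_4^2\big)\,\|1/\bar\Lambda^2\|_2.
$$

Here the superscript on $\bar\Lambda$ is still the index $a$. Since $\mathbb E_A\xi^2=\langle G,JG\rangle$, this proves (9). ∎

Fix $t\le N$, and cut the first $t$ steps into $T\le2N/b$ batches of length at most $b$. Let $W=(W_1,\dots,W_T)$ list the states at the ends of the batches, so that $W_T=S_t$. Let $J_j$ be the operator for batch $j$, which is a function of its starting state. Then $\bar J=\sum_jJ_j$ is a function of $W$, and

$$
\operatorname{tr}\bar J\le CNb. \tag{10}
$$

## Appendix D. The posterior has no preferred direction

Put $\Sigma=\mathbb E[uu^\top\mid W]$ and $\lambda=60(\log d)/p$.

**Lemma D.1.** Under (7), $\mathbb E(\|\Sigma\|_{\mathrm{op}}-\lambda)_+\le d^{-12}$.

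The proof depends on which budget is smaller.

### D.1 The case $s\le k$

Here $b=s$. Let $w=w(W)$ be a unit top eigenvector of $\Sigma$, and let $\mathcal E=\{(w^\top u)^2>\lambda\}$. Since $\|\Sigma\|_{\mathrm{op}}\le\lambda+\mathbb P(\mathcal E\mid W)$, it suffices to show $\mathbb P(\mathcal E)\le d^{-12}$.

Let $\mathbb Q$ be the law under which $W\sim\mathbb P_A$ is independent of $(u,v)$. By (T1), $\mathbb Q(\mathcal E)\le2d^{-30}$.

Set $Q_j=\sum_{i\le j}\langle E,J_iE\rangle$. Condition on $W$ and diagonalize $\bar J$. By (T1), each unit eigenmatrix $G$ satisfies $\|u^\top Gv\|_{2q}\le Cq/p$. Hence (7) and (10) give

$$
\|Q_T\|_{L^q(\mathbb Q)}\le\frac{Cq^2\theta^2Ns}{p^2}\le\frac{Cc_1q^2}{\log^2d}.
$$

Take $q=\lceil30\log d\rceil$. For small $c_1$, Markov's inequality gives $\mathbb Q(Q_T>1)\le d^{-30}$.

We now transfer these bounds to $\mathbb P$. In the filtration $\sigma(u,v,W_1,\dots,W_j)$, the sequence $Q_j$ is predictable and nondecreasing. Therefore $\tau=\max\{j\le T:Q_j\le1\}$ is a stopping time. Let $R_j$ be the likelihood ratio of $\mathbb P$ to $\mathbb Q$ in this filtration. By (9) with $E_2=0$, the process

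$$
R_j^2\exp(-4Q_j-Cjb^2\omega^4)
$$

is a $\mathbb Q$-supermartingale. Moreover,

$$
Tb^2\omega^4\le2(Ns\theta^2/p^2)\,k^2\omega^2\le1.
$$

Optional stopping gives $\mathbb E_{\mathbb Q}R_\tau^2\le C$.

The event $\mathcal E\cup\{Q_T>1\}$ is determined at time $\tau$, because it always occurs when $\tau<T$. By Cauchy–Schwarz, its $\mathbb P$-probability is at most $Cd^{-15}\le d^{-12}$.

### D.2 The case $s>k$

Here $N\omega^2\le c_1k$. Let $\mathcal X$ be the record of all values read in the first $t$ steps. We show that, with probability at least $1-d^{-12}$,

$$
\|\mathbb E[uu^\top\mid\mathcal X]\|_{\mathrm{op}}\le C/p. \tag{11}
$$

The lemma then follows from Jensen's inequality, since $W$ is a function of $\mathcal X$ and the left side of (11) never exceeds one.

For a candidate $E'=\theta u'v'^\top$, the log-likelihood relative to $\mathbb P_A$ is

$$
\langle E',Y\rangle+\sum_{i\le t}\varphi(\langle E',g_i\rangle),\qquad Y=\sum_{i\le t}g_i,\qquad\varphi(a)=\log(1+a)-a.
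$$

We estimate both terms under $\mathbb P_{A+E}$, for an arbitrary true $E$.

*The nonlinear term is almost constant in $E'$.* Condition on the past, write $I=I_i$, and put

$$
\alpha=\langle A,h_I\rangle,\qquad \xi=\langle E,h_I\rangle,\qquad \xi'=\langle E',h_I\rangle.
$$

The conditional mean of the $i$th summand is

$$
\mathbb E_\mu\Big[(1+\alpha+\xi)\,\varphi\Big(\frac{\xi'}{1+\alpha}\Big)\Big]=\mathbb E_\mu\big[\xi'^2\,\Phi(\alpha,\xi,\xi')\big].
$$

All three arguments lie in $[-1/4,1/4]$. On this cube $\Phi$ is smooth, and $\Phi(0)=-1/2$. The map $y\mapsto-y$ changes the signs of all three arguments, so the linear terms of $\Phi$ contribute zero. By (6), the conditional mean is therefore

$$
-\tfrac12\|E'_I\|_{\mathrm F}^2+O\big(\omega^2(\|A_I\|_{\mathrm F}^2+\omega^2)\big)=-\tfrac12\|E'_I\|_{\mathrm F}^2+O(\omega^2/k).
$$

We used $\|A_I\|_{\mathrm F}^2\le k[A]_{\mathrm{op}}^2\le1/k$. Every entry of $E'$ has magnitude $\theta/p$, so the leading term does not depend on $E'$. The errors sum to $O(N\omega^2/k)=O(1)$.

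For the fluctuations, put $a_i=\langle E',g_i\rangle$. Then $|a_i|\le3k\omega$ and $|\varphi(a_i)|\le a_i^2$. By (6),

$$
\mathbb E[|\varphi(a_i)|^q\mid\text{past}]\le(3k\omega)^{q-2}\,\mathbb E[|a_i|^{q+2}\mid\text{past}]\le q!\,C\omega^4(Ck\omega^2)^{q-2}.
$$

Apply (T2) at level $3p$ and take a union bound over the at most $4^p$ candidates. Except with probability $2e^{-p}$, all the centered sums are bounded by

$$
C\big(\omega^2\sqrt{Np}+kp\,\omega^2\big)\le C.
$$

On this event the posterior is within a constant factor of the law $\rho_Y$ proportional to $\exp(\theta u^\top Yv)$.

*The linear term is weak.* The conditional mean of $g_i$ is $\mathbb E_\mu[h_I\xi/(1+\alpha)]$. By Bessel's inequality, its Frobenius norm is at most $2\omega$. Also $\|g_i\|_{\mathrm{op}}\le3k$, and the conditional means of $g_ig_i^\top$ and $g_i^\top g_i$ are at most $6k\,\mathrm{Id}$. By (T4) and (7), with probability at least $1-d^{-13}$,

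$$
\frac\theta p\|Y\|_{\mathrm{op}}\le\frac{2N\theta^2k}{p^2}+\frac{C\theta}p\Big(\sqrt{Nk\log d}+k\log d\Big)\le\frac14.
$$

*A weak interaction has bounded covariance.* We use the decomposition of Bauerschmidt and Bodineau (2019). Under $\rho_Y$, the sign vector $\varepsilon=\sqrt p\,(u,v)$ has law proportional to $\exp(\varepsilon^\top R\varepsilon/2)$, where

$$
R=\operatorname{dil}(\theta Y/p)+\tfrac14\mathrm{Id},\qquad 0\preceq R\preceq\tfrac12\mathrm{Id}.
$$

Given $\varepsilon$, draw $\gamma\sim\mathcal N(R^{1/2}\varepsilon,\mathrm{Id})$. Given $\gamma$, the signs are independent with mean vector $\tanh(R^{1/2}\gamma)$. Up to a constant, the negative log-density of $\gamma$ is

$$
\tfrac12|\gamma|^2-\sum_j\log\cosh(R^{1/2}\gamma)_j,
$$

whose Hessian is at least $\mathrm{Id}/2$.

For unit $w$, the conditional variance of $w^\top\varepsilon$ is at most one. Its conditional mean has squared gradient at most $1/2$, and hence variance at most one by (T7). Since $\varepsilon$ is centered by symmetry, $\mathbb E_{\rho_Y}uu^\top\preceq(2/p)\mathrm{Id}$. This proves (11). ∎

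## Appendix E. Proof of Proposition 5.4

Let $v_{-l}$ denote $v$ without its $l$th entry, and put $\zeta_l=\mathbb E[\sqrt p\,v_l\mid W,u,v_{-l}]$. By the tower property,

$$
\mathbb E[uv^\top\mid W]=p^{-1/2}\,\mathbb E[u\zeta^\top\mid W].
$$

For $\|G\|_{\mathrm F}=1$ we have $\mathbb E[|G^\top u|^2\mid W]\le\|\Sigma\|_{\mathrm{op}}$. Applying Cauchy–Schwarz to $u^\top G\zeta$ and maximizing over $G$ gives

$$
\|\mathbb E[uv^\top\mid W]\|_{\mathrm F}^2\le p^{-1}\|\Sigma\|_{\mathrm{op}}\,\mathbb E[|\zeta|^2\mid W]. \tag{12}
$$

Let $E^{(l)}$ be $E$ with the sign of $v_l$ reversed. Pinsker's inequality bounds $\mathbb E\zeta_l^2$ by twice the mutual information between $v_l$ and $W$ given $(u,v_{-l})$. Convexity of relative entropy then gives

$$
\mathbb E\zeta_l^2\le\mathbb E\operatorname{KL}\big(\mathbb P^W_{A+E}\,\|\,\mathbb P^W_{A+E^{(l)}}\big),
$$

where the superscript denotes the law of $W$.

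The difference $G_l=E-E^{(l)}=2\theta v_l\,ue_l^\top$ satisfies $[G_l]_{\mathrm F}^2\le4\theta^2k/p^2$. Use the chain rule over batches, the inequality $\operatorname{KL}\le\chi^2$, and (9). Summing over $l$ gives

$$
\mathbb E|\zeta|^2\le\frac{16\theta^2}p\,\mathbb E\sum_l\langle ue_l^\top,\bar J(ue_l^\top)\rangle+\frac{CNb\,\omega^2\theta^2k}p.
$$

The sum equals $u^\top\Theta u$, where $\Theta$ is a partial trace of $\bar J$. Thus $\Theta$ is positive semidefinite, is a function of $W$, and has the same trace as $\bar J$. By (10) and Lemma D.1,

$$
\mathbb E\,u^\top\Theta u=\mathbb E\operatorname{tr}(\Theta\Sigma)\le CNb\lambda.
$$

Since $\omega^2k\le c_1/p\le\lambda$, it follows that $\mathbb E|\zeta|^2\le CNb\theta^2\lambda/p$.

Use (12) when $\|\Sigma\|_{\mathrm{op}}\le2\lambda$, and the trivial bound of one otherwise. By Lemma D.1 and Markov's inequality,

$$
\mathbb E\|\mathbb E[uv^\top\mid W]\|_{\mathrm F}^2\le\frac{CNb\theta^2\lambda^2}{p^2}+\frac{d^{-12}}\lambda.
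$$

The state $S_t$ is a function of $W$, so Jensen's inequality completes the proof. ∎

## Appendix F. Proof of the lower bound

### F.1 Proof of Theorem 5.2

All $o(1)$ terms tend to zero as $d\to\infty$, uniformly in the other parameters.

*Reduction.* Add one bit to the state to record whether a change has been reported. We keep the name $s$ for the enlarged memory, noting that $\mathcal S(\sigma)$ at most doubles.

The seed and the first $n-\Delta$ observations have the same law under every hypothesis and are independent of the rest. Conditioning on them leaves a deterministic procedure on $\Delta$ observations, whose decision is a function of $S_\Delta$. The bounds below hold for every such procedure and can therefore be averaged.

Set

$$
N=\Big\lfloor\frac{2cd^2}{\mathcal S(\sigma)\log^2d}\Big\rfloor\ge\Delta.
$$

By (3) and $\kappa^2\le d\sigma_1^2$, we have $b\,\mathcal S(\sigma)\le2k^3\kappa^2\le2c^2d^2/\log^2d$. Hence $b\le N$. Also

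$$
N\sqrt b\,\kappa^2+N(s\wedge k)\sigma_1^2\le\frac{2cd^2}{\log^2d}. \tag{13}
$$

*The prior.* For $j\le r/2$, put $\theta_j=6\sigma_{2j-1}$, so that $\sum_j\theta_j^2\le36\kappa^2$. Draw all $u_j,v_j$ independently and uniformly from $\{\pm p^{-1/2}\}^p$, and define

$$
\Gamma=\sum_j\theta_ju_jv_j^\top,\qquad\Gamma_{-j}=\Gamma-\theta_ju_jv_j^\top.
$$

For fixed unit $x,x'$, the variable $x^\top\Gamma x'$ is a sum of independent centered terms with $L^q$ norms at most $Cq\theta_j/p$. There are at most $(d+1)^k$ sets $I$. For each one, $\|\Gamma_I\|_{\mathrm{op}}$ is at most twice a maximum over $9^k$ pairs $(x,x')$ taken from $1/4$-nets. By (T2), with probability at least $1-d^{-10}$,

$$
[\Gamma]_{\mathrm{op}}\le\frac Cp\Big(\kappa\sqrt{k\log d}+\sigma_1k\log d\Big)\le\frac1{6k}. \tag{14}
$$

The last step uses (3), $\kappa\le\sqrt d\,\sigma_1$, and a small $c$. The same bound holds for each $\Gamma_{-j}$ with the same probability.

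Let $\widetilde\Gamma=\Gamma$ if $[\Gamma]_{\mathrm{op}}\le1/(3k)$, and let $\widetilde\Gamma=0$ otherwise. Draw the data from $\mathbb P_{\widetilde\Gamma}$.

*Summing the components.* If $[\Gamma_{-j}]_{\mathrm{op}}\le1/(6k)$, then $\widetilde\Gamma=\Gamma$ for every value of $(u_j,v_j)$. Conditionally on such a $\Gamma_{-j}$, we are in the rank-one experiment with $A=\Gamma_{-j}$ and $\theta=\theta_j$. Assumptions (7) follow from (3) and (13).

Jensen's inequality and Proposition 5.4 give, for $t\le\Delta$,

$$
\mathbb E\|\mathbb E[u_jv_j^\top\mid S_t]\|_{\mathrm F}^2\le\mathbb E\|\mathbb E[u_jv_j^\top\mid S_t,\Gamma_{-j}]\|_{\mathrm F}^2\le\frac{CNb\theta_j^2\log^2d}{d^4}+2d^{-10}.
$$

Moreover, $(\mathbb E\|\Gamma-\widetilde\Gamma\|_{\mathrm F}^2)^{1/2}\le d^{-5}\sum_j\theta_j$, and $\sum_j\theta_j\le6\sqrt d\,\kappa$. By Minkowski's inequality,

$$
\big(\mathbb E\|\mathbb E[\widetilde\Gamma\mid S_t]\|_{\mathrm F}^2\big)^{1/2}\le\frac{C\sqrt{Nb}\,\kappa^2\log d}{d^2}+C\kappa d^{-9/2}. \tag{15}
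$$

*From estimation to detection.* Let $\mathcal K_t$ be the relative entropy of the law of $S_t$ under the mixture with respect to its law under the null. Given $S_{t-1}$, the coordinates read next have density

$$
1+\langle\mathbb E[\widetilde\Gamma\mid S_{t-1}],h_{I_t}\rangle
$$

under the mixture, and density one under the null. Data processing, the chain rule, and $\operatorname{KL}\le\chi^2$ give

$$
\mathcal K_t\le\mathcal K_{t-1}+\mathbb E\|\mathbb E[\widetilde\Gamma\mid S_{t-1}]\|_{\mathrm F}^2.
$$

By (13) and (15),

$$
\mathcal K_\Delta\le\frac{CN^2b\kappa^4\log^2d}{d^4}+CN\kappa^2d^{-9}\le\frac C{\log^2d}+Cd^{-7}=o(1).
$$

By Pinsker's inequality, the null error plus the prior-averaged alternative error is at least $1-o(1)$. This remains true after averaging over the seed and the pre-change observations.

By (T6) and (14), with probability $1-o(1)$ we have $\widetilde\Gamma=\Gamma$, and the matrices with columns $u_j$ and $v_j$ have all singular values in $[1/2,2]$. We can therefore fix one such $\Gamma$ for which the error sum is at least $1-o(1)$. It has rank $r/2$, its $j$th singular value is at least $\theta_j/4$, and $\|\Gamma\|_{\mathrm F}\le24\kappa$.

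*A density on the cube.* Put $\psi=\langle\Gamma,h\rangle$. Let $\bar\psi$ be $\psi$ clipped to $[-1/4,1/4]$, and define

$$
e=\psi-\bar\psi,\qquad f=1+\bar\psi+P_2e.
$$

Then $P_2f=1+\psi$, so $f$ integrates to one. By (T1), for an absolute $c_2>0$,

$$
\|e\|_2\le\|\psi\|_4\,\mu(|\psi|>1/4)^{1/4}\le C\kappa\exp(-c_2/\kappa)\le\kappa^2d^{-3}.
$$

The last step uses $\kappa\le c/\log d$ with $c$ small. The squares of an orthonormal basis of the degree-two polynomials sum to $\|H_2(x)\|_{\mathrm F}^2$. Hence $\|P_2e\|_\infty\le3d\|e\|_2\le1/4$, and $1/2\le f\le3/2$.

Since $P_2f=1+\psi$, the jump $M(f)-M(1)$ is exactly $\operatorname{dil}(\Gamma)/\sqrt2$, padded with zeros. It has rank $r$. Its singular values of indices $2j-1$ and $2j$ are at least $\theta_j/(4\sqrt2)\ge\sigma_{2j-1}\ge\sigma_{2j}$.

Finally, $f-(1+\psi)=P_2e-e$ has $L^1$ norm at most $\|e\|_2$. The marginal of $f$ on any set $I$ is therefore within $\kappa^2d^{-3}$ of $1+\langle\Gamma,h_I\rangle$ in $L^1$. Couple the two models step by step. Replacing the linear model by $f$ changes the error probability by at most $N\kappa^2d^{-3}\le1/d$. The error sum is still $1-o(1)$, which exceeds $0.9$ for $d\ge d_0$. ∎

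### F.2 Proof of Corollary 5.3

A jump of rank at most $r$ satisfies $\|D\|_{\mathrm{op}}^2\ge\|D\|_{\mathrm F}^2/r$. Thus $\mathcal S(D)\ge d^2\kappa^2/\Psi$, and Theorem 5.1 gives sufficiency. Its condition $\Delta\ge16$ follows from $\kappa^2\le2L$ when $C$ is large.

For necessity, let $r'$ be the largest even integer not exceeding $\min\{r,cd\}$, so that $r'\asymp r$. Apply Theorem 5.2 with $\sigma_1=\dots=\sigma_{r'}=\kappa/\sqrt{r'}$. Condition (3) holds when $c'$ is small, and $\mathcal S(\sigma)\le Cd^2\kappa^2/\Psi$. ∎
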